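# A short proof of the Tammer–Zălinescu minimal point theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tammer and Zălinescu proved the existence of minimal points for subsets of $X\times Y$, where $X$ is a complete metric space, $Y$ is a topological vector space preordered by a convex cone, and the product order is defined by a set-valued perturbation and a linear functional. Their main assumptions are a triangle inequality and uniform positivity for the perturbation, a lower bound for the functional on the set, and a limit condition on decreasing sequences. We give a short, self-contained proof under the same assumptions. We enumerate the rationals and, at step $n$, descend below the $n$th rational if this is possible, a device borrowed from the proof of Brouwer's reduction theorem. No approximate minimizers, error terms or maximality principles are needed.

**Key words.** Minimal point theorem, Ekeland's variational principle, set-valued perturbation, Brezis–Browder principle, Brouwer's reduction theorem

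**Mathematics subject classification.** 49J53, 58E30, 06A06

## 1 Introduction

Vector versions of Ekeland's variational principle (EVP) [2] can be obtained from minimal point theorems in product spaces, as in [3]. Tammer and Zălinescu [7, Th. 1] proved such a theorem with a multifunction $F(x,x')$ in place of the usual perturbation $d(x,x')k^0$. Their result can also be reached through Qiu's pre-order principle [5] or through the Brezis–Browder principle [1], [4]. These routes all rest on one construction: each new point nearly minimizes a scalar function among the points below the current one, with errors tending to zero.

In this note we prove [7, Th. 1] at full strength without that construction. Each step asks only whether one prescribed rational level can be passed, and minimality follows because a rational lies between any two reals. The idea of running through a countable list of requirements and meeting each one when possible is classical. We take it from the usual proof of Brouwer's reduction theorem (see [8, Ch. I]), and it is also familiar from the Rasiowa–Sikorski lemma [6]. Only the idea is used, and our proofs rely on none of the cited results.

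Throughout, $(X,d)$ is a complete metric space, $Y$ is a real topological vector space with dual $Y^*$, and $K\subset Y$ is a proper convex cone (with $0\in K$). We write $y_1\le_K y_2$ for $y_2-y_1\in K$, and $K^+$ for the set of those $y^*\in Y^*$ which are nonnegative on $K$. Following [7], we consider $F:X\times X\rightrightarrows K$ such that:

(F1) $0\in F(x,x)$ for all $x\in X$;

(F2) $F(x_1,x_2)+F(x_2,x_3)\subset F(x_1,x_3)+K$ for all $x_1,x_2,x_3\in X$;

(F3) for some $z^*\in K^+$, fixed from now on, and every $\delta>0$,
$$\eta(\delta):=\inf\{z^*(v)\mid v\in F(x,x'),\ d(x,x')\ge\delta\}>0\qquad(\inf\emptyset:=+\infty).$$

On $X\times Y$ put
$$(x_1,y_1)\preceq_F(x_2,y_2)\iff y_2\in y_1+F(x_1,x_2)+K. \tag{1}$$
This relation is reflexive by (F1). It is transitive because $(x_1,y_1)\preceq_F(x_2,y_2)\preceq_F(x_3,y_3)$ and (F2) give
$$y_3\in y_1+F(x_1,x_2)+F(x_2,x_3)+K\subset y_1+F(x_1,x_3)+K.$$
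Applying $z^*$ in (1), we see that $(x_1,y_1)\preceq_F(x_2,y_2)$ implies
$$z^*(y_1)\le z^*(y_2), \tag{2}$$
$$d(x_1,x_2)\ge\delta>0\ \Longrightarrow\ z^*(y_2)-z^*(y_1)\ge\eta(\delta). \tag{3}$$

The order appearing in the theorem is
$$(x_1,y_1)\preceq_{F,z^*}(x_2,y_2)\iff\begin{cases}(x_1,y_1)=(x_2,y_2)\ \text{ or}\\ (x_1,y_1)\preceq_F(x_2,y_2)\ \text{ and }\ z^*(y_1)<z^*(y_2).\end{cases} \tag{4}$$
Thus a point $(\bar x,\bar y)$ of a set $A\subset X\times Y$ is minimal in $A$ for $\preceq_{F,z^*}$ exactly when no $(x,y)\in A$ satisfies both $(x,y)\preceq_F(\bar x,\bar y)$ and $z^*(y)<z^*(\bar y)$.

## 2 Minimal points in product spaces

For a nonempty set $A\subset X\times Y$, with projection $\Pr_Y(A)$ on $Y$, the limit condition of [7] reads:

(H1) whenever $((x_n,y_n))\subset A$ is $\preceq_F$-decreasing and $x_n\to x\in X$, there is $y\in Y$ with $(x,y)\in A$ and $(x,y)\preceq_F(x_n,y_n)$ for all $n$.

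**Theorem 1** ([7, Th. 1]). *Let $(X,d)$ be a complete metric space, $Y$ a real topological vector space and $K\subset Y$ a proper convex cone. Suppose that $F:X\times X\rightrightarrows K$ satisfies (F1)–(F3), that $A\subset X\times Y$ satisfies (H1), and that $z^*$ is bounded from below on $\Pr_Y(A)$. Then for each $(x_0,y_0)\in A$ the set $A$ has a $\preceq_{F,z^*}$-minimal point $(\bar x,\bar y)$ with $(\bar x,\bar y)\preceq_{F,z^*}(x_0,y_0)$.*

**Proof.** We may assume that $(x_0,y_0)$ is not minimal, and pick $(x_1,y_1)\in A$ with $(x_1,y_1)\preceq_F(x_0,y_0)$ and $z^*(y_1)<z^*(y_0)$. Let $(q_n)_{n\ge1}$ enumerate $\mathbb Q$. For $n\ge1$ choose $(x_{n+1},y_{n+1})\in A$ such that
$$(x_{n+1},y_{n+1})\preceq_F(x_n,y_n)\quad\text{and, if possible,}\quad z^*(y_{n+1})<q_n \tag{5}$$
(if it is not possible, repeat $(x_n,y_n)$).

The sequence $(z^*(y_n))$ is nonincreasing by (2) and bounded below, so it converges. Given $\delta>0$, for all large $n$ and all $m\ge n$ we therefore have $z^*(y_n)-z^*(y_m)<\eta(\delta)$, whence $d(x_m,x_n)<\delta$ by (3). So $(x_n)$ is Cauchy, hence convergent, and (H1) gives $(\bar x,\bar y)\in A$ with $(\bar x,\bar y)\preceq_F(x_n,y_n)$ for all $n\ge0$.

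Since $z^*(\bar y)\le z^*(y_1)<z^*(y_0)$, we have $(\bar x,\bar y)\preceq_{F,z^*}(x_0,y_0)$. If $(\bar x,\bar y)$ were not minimal, there would be $(x,y)\in A$ and $n\ge1$ with
$$(x,y)\preceq_F(\bar x,\bar y),\qquad z^*(y)<q_n<z^*(\bar y).$$
As $(x,y)\preceq_F(x_n,y_n)$, the inequality in (5) was possible at step $n$. Hence $z^*(\bar y)\le z^*(y_{n+1})<q_n$, a contradiction. □

**Remark 1** The proof uses only that $\preceq_F$ is a preorder satisfying (2), (3) and (H1), together with the completeness of $X$ and the lower bound on $z^*$. That bound serves only to make $(x_n)$ Cauchy. As in [7], it is enough to have it on the points of $A$ which are $\preceq_{F,z^*}$-below $(x_0,y_0)$, since the whole sequence lies there.

Unlike approximate minimization, rule (5) makes sense without a scalar function. Replacing the rational levels by a countable base of $Y$ gives a conclusion about $\preceq_F$ itself.

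**Theorem 2** *In addition to the hypotheses of Theorem 1, suppose that $K$ is closed and that the topology of $Y$ has a countable base. Then for each $(x_0,y_0)\in A$ there is $(\bar x,\bar y)\in A$ such that $(\bar x,\bar y)\preceq_F(x_0,y_0)$ and*
$$(x,y)\in A,\ (x,y)\preceq_F(\bar x,\bar y)\ \Longrightarrow\ x=\bar x,\ \ \bar y\le_K y.$$
*If moreover $K\cap(-K)=\{0\}$, then $(\bar x,\bar y)$ is minimal in $A$ for $\preceq_F$.*

**Proof.** Let $(U_n)_{n\ge0}$ be a base. For $n\ge0$ choose $(x_{n+1},y_{n+1})\in A$ with $(x_{n+1},y_{n+1})\preceq_F(x_n,y_n)$ and, if possible, $y_{n+1}\in U_n$. The second paragraph of the preceding proof gives $(\bar x,\bar y)\in A$ which is $\preceq_F$-below every term. In particular $y_n\in\bar y+K$ for all $n$.

Let $(x,y)\in A$ with $(x,y)\preceq_F(\bar x,\bar y)$. If $y\notin\bar y+K$, some $U_n$ contains $y$ and misses the closed set $\bar y+K$. Since $(x,y)$ was available at step $n$, we get $y_{n+1}\in U_n$, a contradiction. Thus $\bar y\le_K y$, so $z^*(\bar y)\le z^*(y)$, and (3) forces $x=\bar x$. As also $y\le_K\bar y$, we have $y=\bar y$ when $K\cap(-K)=\{0\}$. □

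## 3 Variational principles of Isac–Tammer and Ekeland types

Let $F':Y\times Y\rightrightarrows K$ satisfy (F1) and (F2) with $Y$ in place of $X$, and put
$$(x_1,y_1)\preceq_{F,F'}(x_2,y_2)\iff y_2\in y_1+F(x_1,x_2)+F'(y_1,y_2)+K.$$
Define $\preceq_{F,F',z^*}$ by (4), with $\preceq_{F,F'}$ in place of $\preceq_F$.

**Theorem 3** ([7, Th. 7]). *Let $X,Y,K,F$ be as in Theorem 1 and $F'$ as above. Suppose that $A\subset X\times Y$ satisfies (H1) with $\preceq_{F,F'}$ in place of $\preceq_F$, and that $z^*$ is bounded from below on $\Pr_Y(A)$. Then for each $(x_0,y_0)\in A$ the set $A$ has a $\preceq_{F,F',z^*}$-minimal point $(\bar x,\bar y)$ with $(\bar x,\bar y)\preceq_{F,F',z^*}(x_0,y_0)$.*

**Proof.** The computation following (1), applied to both $F$ and $F'$, shows that $\preceq_{F,F'}$ is a preorder. Since $F'$ takes values in $K$, this preorder implies $\preceq_F$, and so it satisfies (2) and (3). By Remark 1, the proof of Theorem 1 applies word for word. □

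The vector EVP follows by taking $A$ to be a graph.

**Corollary 4** *Let $X,Y,K,F$ be as in Theorem 1, let $\emptyset\ne D\subset X$, and let $f:D\to Y$ be such that $z^*\circ f$ is bounded from below. Suppose that $\operatorname{gph}f:=\{(x,f(x))\mid x\in D\}$ satisfies (H1). Then for each $x_0\in D$ there is $\bar x\in D$ such that $f(x_0)\in f(\bar x)+F(\bar x,x_0)+K$ and*
$$x\in D,\ f(\bar x)\in f(x)+F(x,\bar x)+K\ \Longrightarrow\ x=\bar x.$$

**Proof.** Let $(\bar x,f(\bar x))$ be given by Theorem 1 for $A:=\operatorname{gph}f$ and the point $(x_0,f(x_0))$. Then $(\bar x,f(\bar x))\preceq_F(x_0,f(x_0))$, which is the first assertion. If $(x,f(x))\preceq_F(\bar x,f(\bar x))$ with $x\ne\bar x$, then (3) gives $z^*(f(x))<z^*(f(\bar x))$, contrary to minimality. □

**Remark 2** This is [7, Th. 12], except that the last implication is printed there with $F(\bar x,x)$. The order of the arguments used here is the one dictated by (1), and the two statements agree when $F$ is symmetric.

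## 4 Other proofs in the literature

In [7] the next point is chosen so that
$$z^*(y_{n+1})\le\inf\{z^*(y)\mid (x,y)\in A,\ (x,y)\preceq_{F,z^*}(x_n,y_n)\}+\frac1{n+1}. \tag{6}$$
That proof then separates terminating from strictly decreasing sequences, and shows that the point given by (H1) lies below every term for the finer order $\preceq_{F,z^*}$. Minimality is obtained by letting the errors in (6) tend to zero. With rule (5) these steps disappear. The sequence may stall at any stage, the finer order is checked only against $(x_0,y_0)$, and minimality is read off from a single step. What we retain from [7] is the Cauchy estimate based on (F3), argued directly instead of through subsequences.

Qiu [5, Th. 5.1] derives a minimal point theorem under (F1)–(F3) from his pre-order principle [5, Th. 2.1]. The proof of that principle uses a choice like (6), with errors $2^{-n}$, a termination case and a passage to the limit. Theorem 1 also follows from the Cauchy estimate and the Brezis–Browder principle, in the form given by Hamel and Zălinescu [4, Lem. 3.1, Th. 3.2]. Their direct proof of the principle has the same three ingredients. Both reductions therefore move (6) into an auxiliary theorem, whereas the proof in Section 2 dispenses with it.

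One may also apply Zorn's lemma. One must then check that (4) is a partial order, extract a coinitial sequence from an arbitrary chain without least element, run the Cauchy estimate, and turn the point given by (H1) into a $\preceq_{F,z^*}$-lower bound of the whole chain. Our proof handles just one sequence and needs only dependent choice.

Finally, Brouwer's reduction theorem states that, in a space with a countable base, a nonempty family of closed sets which is stable under intersections of decreasing sequences has a member minimal for inclusion. Its usual proof passes at step $n$ to a smaller member missing the $n$th basic open set, if there is one. Rule (5) is this step for the half-lines $(-\infty,z^*(y)]$ and the open sets $(q_n,+\infty)$, up to the immaterial choice of a strict inequality. Our contribution is its application to Theorem 1. We have not seen it used for this purpose, although so elementary a device may have been noticed before for the Brezis–Browder principle.
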